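# ETH-Tight Bounds for Optimal Control of Cascading Failure in DC Networks, and a Threshold at Four Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study load shedding that must stop a cascade of link failures in a DC network within a given horizon while retaining as much load as possible. Ba and Savla solve this problem exactly by searching over sequences of network topologies. For $m$ links, $d+1$ terminals (supply or demand nodes) and horizon $N$, with $d,N\le m$, their search can be run in time $2^{O(\Lambda)}$ times a polynomial. Here $\Lambda=dN\log(2m/d)$ if $dN\le m$, and $\Lambda=m\log(2N)$ otherwise. Under the Exponential Time Hypothesis (ETH), we show that this exponent is optimal up to a constant factor when $d\ge3$ and $N\ge6$ vary regularly with $m$ and $dN$ is large enough. This holds even for deciding whether almost all or almost none of the load can be saved. In particular, under ETH four terminals force time $2^{\Omega(m\log m)}$, although there are only $2^m$ topologies. Unconditionally, with four terminals the reachable set of a single topology can need $2^{\Omega(m\log m)}$ convex pieces. For at most three terminals we compute the optimal value in time $2^{O(m)}$ times a polynomial, for every horizon. The lower bounds use rational weights and capacities that have polynomially many bits and exponentially large ratios.

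## I. Introduction

An overloaded link in a power network trips, its flow moves to other links, and these may trip in turn. An operator who sheds load between rounds of failure can influence which links are lost. Since losing a link sometimes increases the load that the network can carry, stopping the cascade at once need not be the best policy. Bienstock [1], [2] formulated the resulting optimal control problem. He also gave an exact algorithm for proportional shedding that is polynomial for a fixed horizon.

Ba and Savla [3] gave an exact method for unrestricted shedding. It groups together the control actions that cause the same failures, and searches the resulting tree of polyhedral aggregated states. A node of this tree records the order in which links have failed. The tree can therefore be much larger than the number $2^m$ of topologies, even when the continuous part of the state has fixed dimension. It is natural to hope that dynamic programming can merge histories that lead to the same topology. Ba and Savla remark, without a formal statement or proof, that their aggregation is minimal [3, Remark 14]. We ask how much any algorithm can save over their search.

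The hardness results that we know in this area concern other decisions. Choosing the most damaging initial failures is NP-hard [4], and so is choosing which lines to switch off [5], [6]. In those problems a solution is a subset of links, so $2^m$ trials suffice and the order of failures creates no extra cost. We know of no earlier lower bound that matches the search in [3].

This paper makes three contributions. First, under ETH, we determine the exponent of the running time jointly in the number of links, the number of terminals and the horizon. The result needs at least four terminals, a horizon of at least six, and the growth conditions in Theorem 1. Second, we construct networks with four terminals and $O(n)$ links in which the reachable set of one topology is not a union of fewer than $n!$ convex sets. This gives an unconditional, worst-case form of the minimality remark. Third, we show that histories can be merged when there are at most three terminals, as in the IEEE 39 bus experiment of [3]. The lower bounds use finely tuned data of widely different magnitudes, and make no claim about typical grids.

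The main construction stores a number in the amounts shed at the supply nodes. Shedding is irreversible, so one node can certify only a one-sided bound on that number. Two nodes pin it down, and a third makes it possible to update it. The controller can then make $n$ choices among $n$ alternatives using only $O(n)$ links in total.

Several ingredients come from elsewhere. Grouping variables into blocks, and enumerating multiplicities to pass from arbitrary maps to injective ones, follow the lower bounds of Cygan et al. for graph embedding [7]. We also use digit packing as in Karp's reduction to knapsack [8], the standard lifting to a parabola [9], and Behrend's sphere argument [10].

We write $[n]=\{1,\dots,n\}$, take logarithms to base two, and compare vectors componentwise. All data are rational and written in binary, and $L$ is the length of an instance. Standard facts about the size and solution of rational linear systems [11] are used freely. Two technical proofs are in the Appendix.

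## II. Problem Setup

### A. Cascading Failure Dynamics

We use the model of [3]. A network is a multigraph $(\mathcal V,\mathcal E^0)$ with link weights $w_e>0$, capacities $c_e>0$, and a supply-demand vector $p^0\in\mathbf R^{\mathcal V}$ that sums to zero on every component. Nodes with $p_v^0\ne0$ are *terminals*.

Let $\mathcal E\subseteq\mathcal E^0$, and let $u$ sum to zero on every component of $(\mathcal V,\mathcal E)$. The DC flow $f(\mathcal E,u)$ is the unique flow with net outflows $u$ such that $f_e=w_e(\phi_v-\phi_{v'})$ on each link $e=(v,v')$, for some phase angles $\phi$.

Let $U(\mathcal E,p)$ be the set of such balanced vectors $u$ with each $u_v$ between $0$ and $p_v$. In round $t=0,\dots,N-1$ the controller picks an *admissible* action $u^t\in U(\mathcal E^t,p^t)$, and
$$
p^{t+1}=u^t,\qquad \mathcal E^{t+1}=\{e\in\mathcal E^t:\ |f_e(\mathcal E^t,u^t)|\le c_e\}.
$$

### B. Problem Formulation

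An admissible control is *feasible* if no link fails in round $N-1$. Its *yield* is $\|u^{N-1}\|_1/\|p^0\|_1$. The problem is to compute the supremum $Y$ of the yield over feasible controls.

For $1\le d,N\le m$, let $\mathcal I(m,d,N)$ be the class of instances with at most $m$ links, at most $d+1$ terminals, and horizon at most $N$. Define
$$
\Lambda(m,d,N)=\begin{cases}dN\log(2m/d),& dN\le m,\\ m\log(2N),& dN\ge m.\end{cases}
$$
Equivalently, $\Lambda=r^*N\log(2m/r^*)$ with $r^*=\min\{d,m/N\}$.

### C. The Cost of Search

For $\beta\in\{-1,0,1\}^{\mathcal E}$, the *cell* $\mathcal C(\mathcal E,\beta)$ is the set of $u\in U(\mathcal E,p^0)$ such that $f_e<-c_e$, $|f_e|\le c_e$ or $f_e>c_e$, according as $\beta_e$ is $-1$, $0$ or $1$.

A *sign sequence* $\beta^0,\beta^1,\dots$ determines the topologies, since $\mathcal E^{t+1}$ is the zero set of $\beta^t$. The controls that realize it satisfy $u^t\in\mathcal C(\mathcal E^t,\beta^t)$ and the shedding constraints. This is a system of weak and strict linear inequalities of polynomial size. The realizable sign sequences form the search tree of [3], and the following bound is a routine analysis of that tree.

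**Proposition 1.** On $\mathcal I(m,d,N)$, the value $Y$ can be computed in time $2^{O(\Lambda(m,d,N))}L^{O(1)}$.

*Proof.* A link either survives or fails in one of $N$ rounds with one of two signs. Hence there are at most $(2N+1)^m$ sequences of each length. Also, the number of one-round extensions of a sequence is at most the number of faces in an arrangement of $2m$ hyperplanes in dimension $d$. This is at most $\sum_{i\le d}2^i\binom{2m}{i}\le(4em/d)^d$ [9]. The two bounds show that the tree has $2^{O(\Lambda)}$ nodes.

Enumerate the tree by fixing one sign at a time and testing realizability by linear programming. For each realizable sequence with $\beta^{N-1}=0$, maximize the yield over the closure of its solution set. ∎

### D. Main Results

ETH states that 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$ for some $c>0$ [12].

**Theorem 1.** Assume ETH. There is a constant $\varepsilon>0$ with the following property. Let $q\ge1$, let $d(m)$ and $N(m)$ be integer functions computable in time $O(m)$, and put $\Lambda_m=\Lambda(m,d(m),N(m))$. Suppose that, for all large $m$,
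$$
3\le d(m)\le m,\qquad 6\le N(m)\le m,\qquad \Lambda_{m+1}\le2\Lambda_m,\qquad \varepsilon\Lambda_m\ge q\log m .
$$
Then no algorithm running in time $O(2^{\varepsilon\Lambda_m}L^q)$ distinguishes $Y\ge1-2^{-m}$ from $Y\le2^{-m}$ on $\mathcal I(m,d(m),N(m))$.

The last condition says that the exponential factor is at least $m^q$. It holds for every $q$ if $d(m)N(m)\to\infty$. Taking $d=3$ and $N=m$, and then taking $d,N$ constant with $q=\varepsilon dN/2$, gives the following.

**Corollary 1.** Assume ETH.

1. With four terminals and the horizon part of the input, $Y$ cannot be approximated within a factor $2^{m-1}$ in time $2^{o(m\log m)}L^{O(1)}$.
2. For fixed $d\ge3$ and $N\ge6$ with $dN\ge2/\varepsilon$, such an approximation cannot be computed in time $O(L^{\varepsilon dN/2})$.

The other two results are unconditional.

**Theorem 2.** For every $n$ there is a network with $O(n)$ links, three supply nodes and one demand node, and a link set $\mathcal E^*$, such that
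$$
\{p:\ (\mathcal E^*,p)\text{ is reachable at time }3n+2\}
$$
is not a union of fewer than $n!$ convex sets.

The sign sequences express this set as a union of $2^{O(n\log n)}$ convex sets. So in the worst case no exact convex aggregation improves on that of [3] by more than a constant factor in the exponent.

**Theorem 3.** With at most three terminals and any horizon, $Y$ can be computed in time $2^{O(m)}L^{O(1)}$.

## III. Programming a DC Network

We first describe a small programming model that DC networks can simulate with linear overhead.

**Definition 1.** A *fuse program* runs for rounds $t=0,\dots,N-1$. It has $d$ real *registers*, whose values $0\le x^0\le x^1\le\cdots$ in $\mathbf R^d$ are chosen by the controller. Their mean is denoted by $\bar x$. The program is an ordered list of *signals*, each of one of the following types.

- **(S1)** The constant $1$, or $x_i-\bar x$ for some $i$.
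- **(S2)** A fixed linear combination of earlier signals.
- **(S3)** A product $\gamma_t\sigma$, where $\sigma$ is an earlier signal and $\gamma_0,\dots,\gamma_{N-1}$ are given numbers.
- **(S4)** A *fuse* $z\in\{0,1\}$ with *test* $\tau=\sigma-\kappa\bar x$, where $\sigma$ is an earlier signal and $\kappa>0$ is fixed.

Initially every fuse is *intact*, meaning $z=0$. An intact fuse must blow in round $t$ if $\tau\ge1$, cannot blow if $\tau\le-1$, and may do either otherwise. If it blows, then $z=1$ from round $t+1$ on.

The last signal is a fuse called the *output*. Its signal $\sigma$ must be a combination (S2) of the constant and of fuses. The *size* of a program counts $1$ for (S1) and (S4), the number of terms for (S2), and $N$ for (S3).

A *run* consists of register and fuse values that obey these rules up to some round. It is *accepting* if the output blows in a round $t\le N-2$. An accepting run is *clean* if it covers all $N$ rounds, every intact fuse always has $|\tau|\ge1$, and no fuse blows in round $N-1$.

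**Proposition 2.** Let a fuse program, a number $X_0\ge1$ and $\delta\in(0,1/2)$ be given. In time polynomial in their length and in $d+N$, one can construct a network with $O(\text{size}+d+N)$ links, $d$ unit supply nodes and one demand node, together with a link $e^*$ and a number $\eta>0$. Under the correspondence $u_i=1-\eta x_i$, the following hold.

1. Every clean run with registers at most $X_0$ gives a feasible control of yield at least $1-\delta$. The resulting set $\mathcal E^{N-1}$ omits $e^*$. It depends only on which fuses blow and on the round in which the output blows.
2. If $e^*$ fails in round $t\le N-2$ under an admissible control, then $x^0,\dots,x^t$ are the registers of a run whose output blows in round $t$.
3. Under every feasible control of yield at least $\delta$, the link $e^*$ fails in some round $t\le N-2$.

In particular, $Y\le\delta$ if the program has no accepting run. The proof is in Appendix A.

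**Remark 1.** Flows are homogeneous in $u$, so the overall level of supply can be detected only by comparison with a capacity. This is why $\bar x$ enters a test separately, with a fixed negative coefficient.

## IV. Recording the Order of Failures

### A. A Selection Problem

An instance of the *selection problem* has $r$ *lanes* and a target $T\in\mathbf Z$. Lane $\ell$ has vectors $a_{\ell,0},\dots,a_{\ell,n-1}\in\mathbf Z^4$ and a *pool* $b_{\ell,1},\dots,b_{\ell,Q}\in\mathbf Z^4$, where $Q\ge n$. The question is whether there are injective maps $\pi_\ell:\{0,\dots,n-1\}\to[Q]$ such that
$$
S(\pi):=\sum_{\ell=1}^r\sum_{s=0}^{n-1}a_{\ell,s}^{\mathrm T}\,b_{\ell,\pi_\ell(s)}=T .
$$

**Proposition 3.** From such an instance one can construct, in polynomial time, a number $X_0$ and a fuse program with $3r$ registers, $3n+3$ rounds and size $O(r(n+Q))$. If the instance is solvable, the program has a clean run with registers at most $X_0$. Otherwise it has no accepting run.

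### B. Construction of the Program

Put $a_{\ell,n}=0$ and
$$
H=\sum_{\ell,s,j}\big|(a_{\ell,s}-a_{\ell,s+1})^{\mathrm T}b_{\ell,j}\big|,\qquad \Delta=Q^2+5,\qquad G=2rn\Delta+2,
$$
$$
D=2GH+Q^2,\qquad X_0=(n+1)D .
$$

We describe one lane and omit the index $\ell$. *Stage* $s=0,\dots,n-1$ consists of rounds $3s$, $3s+1$ and $3s+2$. The lane has three registers, with roles $A,B,C$. After each stage the roles rotate: the new $A,B,C$ are the old $C,A,B$. The registers $A$ and $B$ hold a running sum and its negative, each with an offset, and $C$ is spare.

*Item fuses.* For each $j\in[Q]$ there is a fuse $z_j$ with test
$$
\tau_j=1-2j^2-2y_1-4jy_2-(4+4j)\bar x .
$$
In the first round of stage $s$, set $y_1=x_A+x_B-2\bar x-2sD$ and $y_2=x_C-\bar x-sD-Q$. Then
$$
\tau_j=1-2j^2-2(x_A+x_B-2sD)-4j(x_C-sD-Q). \tag{1}
$$
In all other rounds set $y_1=y_2=0$, so that $\tau_j\le-1$.

During stage $s$, define
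$$
Z=\sum_j z_j,\qquad h_s=(a_s-a_{s+1})^{\mathrm T}\sum_j z_jb_j .
$$
We use $h_s$ only in rounds $3s+1$ and $3s+2$. Write $S_s=h_0+\dots+h_{s-1}$. If, for every $s$, the blown items in these two rounds are $\pi(0),\dots,\pi(s)$, then summation by parts gives
$$
S_n=\sum_{s=0}^{n-1} a_s^{\mathrm T}b_{\pi(s)}. \tag{2}
$$

*Guards.* The lane has three more fuses, each with $\kappa=1/X_0$. In rounds $3s+1$ and $3s+2$, the two *counting guards* have $\sigma=\pm5(Z-s-1)-1$. The *copying guard* has
$$
\sigma=\begin{cases}x_A-x_C+D+Gh_s-Q^2-1&\text{in round }3s+1,\\ x_B-x_A+D-Gh_s-Q^2-1&\text{in round }3s+2.\end{cases}
$$
In all other rounds the guards have $\sigma=-1$.

*Closing fuses.* Two fuses $z_+,z_-$ with $\kappa=r$ are shared by all lanes. In round $3n$ their tests are
$$
\tau_+=1+rnD+GT-\sum_{\text{lanes}}x_A,\qquad \tau_-=1+rnD-GT-\sum_{\text{lanes}}x_B .
$$
In all other rounds they have $\sigma=-1$.

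*Output.* Its test is
$$
4\big(z_++z_--\text{number of blown guards}\big)-6-\bar x/X_0 .
$$

In each lane, $y_1$, $y_2$ and the three guard signals are combinations of nine signals with round-dependent coefficients. These nine are the constant, the three differences $x_i-\bar x$, the count $Z$, and the four coordinates of $\sum_jz_jb_j$. A lane therefore has size $O(n+Q)$. The shared part has size $O(r+n)$.

### C. Correctness

**Lemma 1.** If $S(\pi)=T$, the program has a clean run with registers at most $X_0$. Its output blows in round $3n+1$, and each lane ends with $x_A=nD+GS_n$ and $x_B=nD-GS_n$.

*Proof.* We maintain, at the start of stage $s$,
$$
x_A=sD+GS_s,\qquad x_B=sD-GS_s,\qquad x_C\le sD .
$$
This holds for $s=0$ with all registers zero. Let $i=\pi(s)$ and proceed as follows.

1. In round $3s$, increase $x_A$ by $i^2$ and set $x_C=sD+Q-i$. By (1), $\tau_j=1-2(i-j)^2$, so exactly item $i$ blows.
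2. In round $3s+1$, set $x_C=(s+1)D+GS_{s+1}$. The copying guard has $\sigma=i^2-Q^2-1\le-1$.
3. In round $3s+2$, set $x_A=(s+1)D-GS_{s+1}$. The copying guard has $\sigma=-Q^2-1$.

The counting guards have $\sigma=-1$ throughout. Since $|S_s|\le H$ and $D=2GH+Q^2$, no register decreases or exceeds $X_0$. Rotating the roles restores the invariant.

Keep the registers constant after the last stage. By (2), both closing tests equal $1$ in round $3n$. The output test is at most $-6$ up to that round, and at least $1$ in round $3n+1$. Every fuse that is still intact in round $3n+2$ has test at most $-1$. ∎

**Lemma 2.** In any accepting run, the closing fuses blow in round $3n$ and the output blows in round $3n+1$. Moreover, each lane determines an injective map $\pi$ such that, in these two rounds,
$$
x_A\ge n(D-\Delta)+GS_n,\qquad x_B\ge n(D-\Delta)-GS_n, \tag{3}
$$
with $S_n$ given by (2).

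*Proof.* When the output blows, its test exceeds $-1$. Hence both closing fuses have blown, no guard has blown, and $\bar x/X_0<3$. The closing fuses can blow only in round $3n$, so the output blows in round $N-2=3n+1$. Since $\bar x$ is nondecreasing, every guard had $\sigma<4$ in every earlier round.

The counting guards now give $Z=s+1$ in rounds $3s+1$ and $3s+2$. The sets of blown items are nested, so they define an injective map $\pi$, and (2) applies. The copying guard gives
$$
x_C\ge x_A+D-\Delta+Gh_s\quad\text{in round }3s+1,
$$
$$
x_A\ge x_B+D-\Delta-Gh_s\quad\text{in round }3s+2 .
$$
Registers never decrease. By induction on $s$, the registers with roles $A$ and $B$ in stage $s$ are therefore at least $s(D-\Delta)+GS_s$ and $s(D-\Delta)-GS_s$, from round $3s$ on. The case $s=n$ is (3). ∎

*Proof of Proposition 3.* Lemma 1 covers solvable instances. In an accepting run, both closing tests exceed $-1$ in round $3n$. Summing (3) over the lanes gives $G\,|S(\pi)-T|<2+rn\Delta\le G$. Both $S(\pi)$ and $T$ are integers, so they are equal. ∎

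### D. Size of Convex Aggregations

*Proof of Theorem 2.* Take $r=1$, $Q=n$, $a_s=((2n+1)^s,0,0,0)$ and $b_j=(j,0,0,0)$. Replace both closing tests in round $3n$ by $1+2nD-x_A-x_B$, using $\kappa=2$. Lemma 2 is unaffected, and the run in Lemma 1 is now clean for every bijection $\pi$.

Apply Proposition 2 with $\delta=1/4$. All $n!$ runs blow the same fuses, and their outputs blow in the same round. They therefore reach the same link set $\mathcal E^*$ at time $N-1=3n+2$. Let $p_\pi$ be the corresponding supply-demand vectors.

Suppose that the midpoint of $p_\pi$ and $p_{\pi'}$ is also reachable with link set $\mathcal E^*$ at that time. Put $\bar S=(S(\pi)+S(\pi'))/2$. The midpoint has registers $x_A=nD+G\bar S$ and $x_B=nD-G\bar S$. Since $e^*\notin\mathcal E^*$, Proposition 2 and Lemma 2 show that these registers satisfy (3) for some bijection $\pi''$. Thus
$$
|\bar S-S(\pi'')|\le n\Delta/G<1/2,
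$$
and so $S(\pi)+S(\pi')=2S(\pi'')$.

Comparing digits in base $2n+1$ gives $\pi+\pi'=2\pi''$ as vectors. These three vectors $\pi,\pi',\pi''$ have the same Euclidean norm, so $\pi=\pi'$. Hence a convex subset of the reachable set contains $p_\pi$ for at most one $\pi$. ∎

## V. Optimality of the Search

### A. Encoding Satisfiability

A *system of order $\nu$* consists of at most $\nu$ equations $\xi_i+\xi_j+\xi_l=1$ in $\nu$ Boolean variables, with repeated indices allowed. This is one-in-three satisfiability [13].

The usual reduction from 3-SAT has linear size. The equation $\xi_0+\xi_0+\xi_1=1$ forces $\xi_0=0$, and then $\xi+\xi'+\xi_0=1$ expresses negation. A clause $l_1\vee l_2\vee l_3$ becomes
$$
\neg l_1+g_1+g_2=1,\qquad l_2+g_2+g_3=1,\qquad \neg l_3+g_3+g_4=1,
$$
with four new variables. By the sparsification lemma [12], ETH therefore gives a constant $\varrho>0$ such that systems of order $\nu$ cannot be decided in time $O(2^{\varrho\nu})$.

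The next lemma packs $k$ variables into one choice while keeping the dimension equal to four. Fixed dimension matters because each coordinate costs $O(n+Q)$ links per lane. The proof is in Appendix B.

**Lemma 3.** There is a constant $c_2\ge1$ with the following property. Given a system of order $\nu$ and an integer $1\le k\le\nu$, one can compute in time polynomial in $\nu$ and $2^k$:

- vectors $a_0,\dots,a_{K-1}\in\mathbf Z^4$ with $K\le c_2\nu/k$,
- a set $\mathcal B\subset\mathbf Z^4$ with $|\mathcal B|\le4^k$,
- an integer $T$.

The system is solvable if and only if $\sum_sa_s^{\mathrm T}b_s=T$ for some $b_0,\dots,b_{K-1}\in\mathcal B$, with repetition allowed.

### B. Proof of Theorem 1

Propositions 2 and 3 turn a selection instance into a network with at most $c_1r(n+Q)$ links, where $c_1$ is an absolute constant. Fix an integer $C\ge2^8$ so large that
$$
c_1\big(2/C+1/\sqrt C\big)\le1,\qquad \frac{2c_2}{\lfloor(\log C)/8\rfloor}\le\frac\varrho3 .
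$$

*Parameters.* For large $m$, write $d=d(m)$ and $N=N(m)$, and put
$$
n=\min\{\lfloor N/3\rfloor-1,\lfloor m/C\rfloor\},\qquad r=\min\{\lfloor d/3\rfloor,\lfloor m/(Cn)\rfloor\},
$$
$$
k=\big\lfloor\tfrac18\log(m/r)\big\rfloor,\qquad Q=n+16^k .
$$
These are positive integers, and $m/r\ge C$. We have $rn\le m/C$ and $r16^k\le\sqrt{rm}\le m/\sqrt C$. Also $3r\le d$ and $3n+3\le N$. So the resulting networks belong to $\mathcal I(m,d,N)$.

Up to factors depending only on $C$, the numbers $n$, $r$ and $k$ equal $N$, $r^*$ and $\log(2m/r^*)$. Hence $rnk\ge c_3\Lambda_m$ for some $c_3>0$ depending only on $C$.

Given a system of large order $\nu$, take the least $m$ beyond a fixed starting point with $rnk\ge c_2\nu$. By minimality,
$$
\Lambda_m\le2\Lambda_{m-1}\le2c_2\nu/c_3. \tag{4}
$$
If $\varepsilon\le c_3/(2c_2)$, then $k\le\log m\le\varepsilon\Lambda_m\le\nu$. So Lemma 3 applies, and it gives $K\le rn$.

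*Pools.* Pad the vectors $a_s$ with zero vectors and distribute them over $r$ lanes, $n$ to each. Consider a lane that receives $n'$ of the original vectors.

- If $n'\le4^k$, put $n'$ copies of every member of $\mathcal B$ in its pool.
- Otherwise, try every multiset of $n'$ members of $\mathcal B$ as its pool. There are $\binom{n'+|\mathcal B|-1}{n'}\le4^{n'}$ of these.

Fill each pool up to size $Q$ with copies of a fixed member of $\mathcal B$. This gives at most $4^K\le2^{\varrho\nu/3}$ selection instances. The system is solvable if and only if one of them is.

*Running time.* Convert each instance into a network, with $\delta=2^{-m}$. The network has $Y\ge1-2^{-m}$ if the instance is solvable, and $Y\le2^{-m}$ otherwise. Since $\nu\le m\log m$ and $2^k\le m$, finding $m$ and building a network take time $O(m^{c_4})$ for an absolute constant $c_4$.

Suppose that an algorithm as in the theorem exists. Since $m^q\le2^{\varepsilon\Lambda_m}$, it decides the system in time
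$$
O\big(2^{\varrho\nu/3+(1+c_4)\varepsilon\Lambda_m}\big).
$$
By (4), this is $O(2^{\varrho\nu})$ once $\varepsilon$ is small in terms of $\varrho,c_2,c_3,c_4$. This contradicts ETH. ∎

## VI. Networks with Three Terminals

With three terminals, two have the same sign. Let $(x,y)$ be the magnitudes of their injections. The third magnitude is $x+y$, so shedding simply means decreasing $(x,y)$ componentwise. With two terminals, put $y=0$.

Write ${\downarrow}P=P-\mathbf R^2_{\ge0}$ and $\operatorname{box}(a,b)={\downarrow}\{(a,b)\}$. Within the nonnegative quadrant, $\downarrow$ is the operation that [3] computes by repeated sweeps.

### A. Sweeping a Truncated Polygon

For a compact convex set $P\subset\mathbf R^2$, define, where the sets are nonempty,
$$
\hat x(b)=\max\{x:(x,y)\in P,\ y\le b\},\qquad \hat y(a)=\max\{y:(x,y)\in P,\ x\le a\}.
$$
Both functions are nondecreasing.

**Lemma 4.** If $P\cap\operatorname{box}(a,b)\neq\emptyset$, then ${\downarrow}(P\cap\operatorname{box}(a,b))$ is one of
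$$
({\downarrow}P)\cap\operatorname{box}(a,b),\qquad \operatorname{box}(\hat x(b),b),\qquad \operatorname{box}(a,\hat y(a)).
$$

*Proof.* The set is contained in the first candidate. Suppose that it misses a point $v$ of that candidate. Then the rectangle with corners $v$ and $(a,b)$ is disjoint from $P$. So there is a vector $\mu$ with $\mu^{\mathrm T}p<\mu^{\mathrm T}w$ for all $p\in P$ and all $w$ in the rectangle.

Since $P$ contains a point $p\ge v$, we cannot have $\mu\ge0$. Since $P$ meets $\operatorname{box}(a,b)$, we cannot have $\mu\le0$. By symmetry, assume that $\mu_1>0>\mu_2$.

Comparison with the corner $(v_1,b)$ shows that $P$ has no point with $x\ge v_1$ and $y\le b$. Thus $\hat x(b)<v_1\le a$. Let $p'\in P$ attain $\hat x(b)$. If $p'_2<b$, a small move from $p'$ towards $p$ contradicts maximality. So $p'=(\hat x(b),b)$, and this is the greatest element of $P\cap\operatorname{box}(a,b)$. ∎

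For fixed $P$, the sets of the second form are nested as $b$ varies, and those of the third form are nested as $a$ varies. This is what allows histories to be merged.

### B. Proof of Theorem 3

We may assume that $N\le m+1$. Indeed, one of the first $m+1$ rounds has no failure, and holding the control fixed from that round on is feasible and loses nothing.

The value $Y$ is the optimum of one of the linear programs in Proposition 1, so it is a rational number of polynomial length. By bisection and continued fractions, it suffices to decide whether $Y>\gamma$ for rationals $\gamma$ of polynomial length.

For each sign sequence this question is a linear system of polynomial size. Hence there is a common margin $\zeta=2^{-L^{O(1)}}$ such that tightening every strict inequality to a weak one with margin $\zeta$ preserves solvability of each system. After this change, all cells are compact polygons, possibly degenerate.

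There are at most $\sum_{\mathcal E}3^{|\mathcal E|}=4^m$ cells, each defined by $O(m)$ lines. Let $\mathcal H$ consist of the whole plane and of the closed half-planes below those defining lines that have negative slope. Then $|\mathcal H|=2^{O(m)}$.

Let $\mathcal R_t(\mathcal E)$ be the down-closure of the set of states $p^t$ that can be reached with $\mathcal E^t=\mathcal E$ through the tightened cells. Initially $\mathcal R_0(\mathcal E^0)$ is a box and the other sets are empty. The recursion is
$$
\mathcal R_{t+1}(\mathcal E')=\bigcup{\downarrow}\big(\mathcal C(\mathcal E,\beta)\cap\mathcal R_t(\mathcal E)\big), \tag{5}
$$
where the union is over all $(\mathcal E,\beta)$ such that $\beta$ has zero set $\mathcal E'$.

We maintain a finite set $\mathcal Z_t$ of numbers, and store each $\mathcal R_t(\mathcal E)$ as a union of *pieces*
$$
\Pi\cap\operatorname{box}(a,b),\qquad \Pi\in\mathcal H,\quad a,b\in\mathcal Z_t .
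$$
To evaluate (5), fix a cell $\mathcal C$ and a member $\Pi$ of $\mathcal H$, and put $P=\mathcal C\cap\Pi$. Apply Lemma 4 to every stored piece with this $\Pi$ that meets $\mathcal C$.

- Among results of the second form, keep only the largest. Do the same for the third form. This creates at most two new numbers.
- For the first form, note that ${\downarrow}P$ is the union of the down-closures of the vertices and negatively sloped edges of $P$. Each of these is a piece whose numbers are vertex coordinates of $P$. Intersecting it with $\operatorname{box}(a,b)$ only takes minima. So the only new numbers are the $O(m)$ vertex coordinates.

It follows that $|\mathcal Z_{t+1}|\le|\mathcal Z_t|+2^{O(m)}$. Hence the number of distinct pieces is $2^{O(m)}$ in every round.

Each new number is a vertex coordinate, or an affine function of an old number with coefficients of polynomial length. Lengths therefore grow additively and remain polynomial. Finally, for each $\mathcal E$ and each piece of $\mathcal R_{N-1}(\mathcal E)$, test whether the piece contains a point of $\mathcal C(\mathcal E,0)$ with yield at least $\gamma+\zeta$. ∎

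## VII. Conclusions and Future Work

With three terminals, the information that shedding carries about past failures can be compressed to single-exponential size. With four it cannot be so compressed by convex aggregation. Under ETH and the conditions of Theorem 1, no algorithm improves the exponent of the search in [3] by more than a constant factor, even to obtain a very coarse approximation.

Our bounds do not cover horizons from two to five, and we have not determined the best dependence on a short horizon for two or three terminals. We also do not know whether single-exponential time is possible with four terminals when weights and capacities are polynomially bounded integers.

## Appendix: Proofs

### A. Proof of Proposition 2

The construction has a small parameter $\eta$, which is fixed in Step 5.

**Step 1: Layered networks.** Join each supply node $i\in[d]$ to the demand node $o$ by a link of weight $1$ and capacity $2$. Add nodes $v_1,\dots,v_J$ with zero injection, each with incoming links from earlier nodes.

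A link $e$ into $v_k$ has a *nominal weight* $\omega_e>0$ and a *threshold* $\theta_e>0$. Its actual weight is $\epsilon_0^k\omega_e$, for a small $\epsilon_0\in(0,1)$, and its capacity is $\theta_e$ times that weight. It therefore fails exactly when the absolute phase difference across it exceeds $\theta_e$. Links with threshold $2$, including those from $i$ to $o$, are called *permanent*. Every $v_k$ will have a permanent incoming link.

Suppose that all permanent links are active, so that the network is connected, and set $\phi_o=0$. Since $o$ is the only demand node, all phases are nonnegative. A positive maximum is attained at a supply node $i$. No flow enters that node, so $\phi_i\le u_i\le1$. Thus all phases lie in $[0,1]$, and permanent links never fail.

Define *ideal phases* by $\psi_o=0$ and $\psi_i=u_i$, and let $\psi_{v_k}$ be the $\omega$-weighted mean of $\psi$ over the tails of the active incoming links of $v_k$. These also lie in $[0,1]$.

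Let $\Omega=\sum_e\omega_e/\min\{1,\min_e\omega_e\}$. Flow conservation gives $|\phi_i-u_i|\le\epsilon_0\Omega$. It also shows that $\phi_{v_k}$ is within $\epsilon_0\Omega$ of the corresponding weighted mean of actual phases, because outgoing links carry an extra factor of at most $\epsilon_0$. By induction, $|\phi-\psi|\le(J+1)\epsilon_0\Omega$ at every node.

Take $\epsilon_0=\eta^2/(2(J+1)\Omega)$. Then every actual phase difference is within $\eta^2$ of its ideal value, for every control and every active set that contains the permanent links.

**Step 2: Ports.** A *port* is an ordered pair of nodes $(v,v')$, with value $V=\psi_v-\psi_{v'}\in[-1,1]$. A node joined to all supply nodes by equal permanent links, paired with $o$, gives a port of value
$$
\rho=\frac1d\sum_iu_i=1-\eta\bar x .
$$
The yield is the final value of $\rho$. We use two operations on ports.

*Combination.* Given ports $V_k$ and coefficients with $\sum_k|\chi_k|\le1$, we can form a port of value $\sum_k\chi_kV_k$. Reverse ports as needed, so that $\chi_k\ge0$. Join one new node to the first nodes of these ports, and another to their second nodes, by permanent links of nominal weights $\chi_k$. Join both new nodes to $o$ by permanent links of nominal weight $1-\sum_k\chi_k$. Omit links of weight zero.

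*Divider.* Given a port $(v,v')$ of value $V$ and *gains* $0<g_0<\dots<g_l=1$, add a node $v''$. Give it a permanent link of nominal weight $1$ from $v$. Give it parallel links $e_0,\dots,e_{l-1}$ from $v'$, where $e_i$ has nominal weight $1/g_i-1/g_{i+1}$. When exactly $e_0,\dots,e_{i-1}$ have failed, the output port $(v'',v')$ has value $g_iV$. This is also the ideal phase difference across each remaining parallel link.

**Step 3: Signals.** To each signal $\sigma$ we assign a port $V_\sigma$ and a scale $\lambda_\sigma\in(0,1]$. The scales do not depend on $\eta$.

*(S1)* Use $\eta\rho$ for the constant, and $\rho-u_i=\eta(x_i-\bar x)$ for $x_i-\bar x$. Both have scale $1$.

*(S2)* For $\sum_k\chi_k\sigma_k$, use $\sum_k(\lambda\chi_k/\lambda_{\sigma_k})V_{\sigma_k}$. Its scale $\lambda\le1$ is the largest power of two for which this combination is allowed.

*(S3)* For $\gamma_t\sigma$, choose $\mu\in(0,1]$ with $|\mu\gamma_t|\le1/4$ for all $t$. Form the ports $V^\pm=(\rho\pm V_\sigma)/2$. Feed each into two dividers, called *timers*, with gains
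$$
g_t^\pm=\frac{t+1\pm\mu\gamma_t}{N+1}\quad(0\le t<N),\qquad g^\pm_N=1 .
$$
In each timer, $e_t$ has threshold $(t+\frac12)/(2(N+1))$ for $t\le N-2$, and $e_{N-1}$ is permanent. Combine the four outputs with coefficients $\pm1/4$ so that, when all four timers have gain index $t$, the value is
$$
\tfrac14(g_t^+-g_t^-)(V^+-V^-)=\frac{\mu\gamma_t}{2(N+1)}V_\sigma. \tag{6}
$$
The scale is $\mu\lambda_\sigma/(2(N+1))$.

*(S4)* For a fuse with test $\sigma-\kappa\bar x$, put
$$
\alpha=\frac{\lambda_\sigma\kappa}{1+\lambda_\sigma\kappa},\qquad W=\alpha\rho+(1-\alpha)V_\sigma .
$$
Feed $W$ into a divider with gains $\frac12$ and $1$, whose link $e_0$ has threshold $\alpha/2$. Let $z=1$ mean that this link has failed. The divider's output is $W'=(1+z)W/2$. For the fuse, use the port
$$
\eta\,(W'-W/2)=\eta zW/2, \tag{7}
$$
with scale $\alpha/2$.

Let $e^*,\alpha^*,W^*,z^*$ denote this link and these quantities for the output fuse. The ports of the constant and of all fuses always have absolute value at most $\eta$. The signal of the output is a combination of these, so under every control
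$$
|W^*-\alpha^*\rho|\le\eta. \tag{8}
$$

**Step 4: The alarm.** The two ends of the permanent link in the output's divider form a port of value $(1-z^*)W^*/2$. Put $\vartheta=\alpha^*\delta/4$. Feed this port into one more divider, the *alarm*, with gains $\tilde g_t=(\vartheta/4)^{N-t}$ for $0\le t\le N$. Its link $e_t$ has threshold $\vartheta\tilde g_t/2$.

The whole network has $O(\text{size}+d+N)$ links.

**Step 5: Choice of $\eta$.** Put $X=\max\{X_0,2d/\alpha^*\}$. By going through the list of signals, compute a number $\Gamma\ge X$ that bounds every $|\sigma|$, for all rounds, all fuse values and all $x\in[0,X]^d$. Choose $\eta\le1/2$ such that
$$
\eta(\Gamma+2)<\min\{\alpha,\alpha/\kappa\}\ \text{ for every fuse},\qquad 2\eta\Gamma+\eta^2<\frac1{8(N+1)},
$$
$$
\eta\Gamma\le\delta,\qquad \eta\le\alpha^*\delta/2,\qquad \eta^2<\vartheta\tilde g_0/2 .
$$
None of $\Gamma$, $\alpha$, $\vartheta$ and $\tilde g_0$ depends on $\eta$. The lengths of the scales and of the signal bounds grow additively along the list. So $\eta$, $\epsilon_0$ and all network data have polynomial length and can be computed in polynomial time.

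**Step 6: Simulation.** We claim that, as long as $x^t\in[0,X]^d$:

- in round $t$, each timer has lost exactly $e_0,\dots,e_{t-1}$;
- the fuses obey Definition 1;
- every signal satisfies
$$
|V_\sigma-\eta\lambda_\sigma\sigma|\le\Gamma\eta^2,\qquad\text{and hence}\qquad |V_\sigma|\le2\Gamma\eta. \tag{9}
$$

We use induction on $t$. Assume the statement about timers in round $t$, and prove (9) along the list of signals. It is immediate for (S1). Types (S2) and (S3) do not increase the error, the latter by (6). For (S4) we have $|W-\alpha|\le2\Gamma\eta$, and (9) follows from (7).

Next consider a timer. Its input is within $2\Gamma\eta$ of $1/2$. The actual phase difference across its parallel links is therefore within $2\Gamma\eta+\eta^2$ of $g_t^\pm/2$. By the choice of $\eta$, it lies strictly between
$$
\frac{t+1/2}{2(N+1)}\quad\text{and}\quad\frac{t+3/2}{2(N+1)} .
$$
So exactly $e_t$ fails if $t\le N-2$, and no timer link fails if $t=N-1$.

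Finally consider an intact fuse. Since $(1-\alpha)\lambda_\sigma=\alpha/\kappa$, (9) gives
$$
\big|W-\alpha-(\alpha/\kappa)\eta\tau\big|\le\Gamma\eta^2 .
$$
The actual phase difference across its link is within $\eta^2$ of $W/2$. It exceeds $\alpha/2$ if $\tau\ge1$, and is below $\alpha/2$ if $\tau\le-1$. It always exceeds $-\alpha/2$, because $|W-\alpha|\le2\Gamma\eta$. This proves the claim.

**Step 7: The three assertions.** We first describe the alarm under an arbitrary admissible control. While $\rho\ge\delta$ and $e^*$ is active, (8) places the alarm's input in $[\vartheta,1]$. At gain $\tilde g_t$, the actual phase difference then lies in $[\vartheta\tilde g_t-\eta^2,\ \tilde g_t+\eta^2]$. This is above the threshold of $e_t$ and below $2\tilde g_t$, the threshold of $e_{t+1}$. So exactly one alarm link fails in each such round. Once $e^*$ has failed, the input is zero and no further alarm link fails.

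For assertion 1, Step 6 applies in every round. A clean run leaves the fuses no choice, so the network follows it. We have $\rho\ge1-\eta X_0\ge1-\delta\ge\delta$ throughout. No timer, fuse or alarm link fails in round $N-1$, so the control is feasible. The lost timer links are the same for all such runs, and the lost alarm links are determined by the round in which the output blows.

For assertion 2, failure of $e^*$ requires $|W^*|/2+\eta^2>\alpha^*/2$. By (8), this gives $1-\rho<2\eta/\alpha^*$. Hence $x_i^t\le d\,\bar x^t<2d/\alpha^*\le X$ for every $i$. By monotonicity the same bound holds in all earlier rounds, so Step 6 applies up to round $t$.

For assertion 3, a yield of at least $\delta$ implies $\rho\ge\delta$ in every round. If $e^*$ were still active in round $N-1$, the alarm link $e_{N-1}$ would fail in that round, contradicting feasibility. ∎

### B. Proof of Lemma 3

Split the variables into $R=\lceil\nu/k\rceil$ blocks of at most $k$ variables, numbered $g=0,\dots,R-1$. Encode an assignment to a block by an integer $j\in\{0,\dots,2^k-1\}$, with bits $j[1],\dots,j[k]$.

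The left side of each equation lies in $\{0,1,2,3\}$. So a family of equations numbered $e=0,1,\dots$ holds if and only if their sum with multipliers $4^e$ holds.

*Case 1: $\nu<2^k$.* Take this sum over all the equations. Let $F(g,j)\in[0,4^\nu)$ be the contribution to its left side of block $g$ under assignment $j$. Let $\mathcal B$ consist of the vectors $(F(g,j),g,0,0)$, of which there are at most $R2^k\le4^k$. Put $K=R$ and
$$
a_s=(1,\,4^\nu R^{s+1},\,0,\,0),\qquad T=\sum_e4^e+4^\nu\sum_{s=0}^{R-1}sR^{s+1}.
$$
For any choices $(g_s,j_s)$, the first coordinates sum to less than $4^\nu R$. So the target is met if and only if
$$
\sum_sg_sR^s=\sum_ssR^s\qquad\text{and}\qquad\sum_sF(g_s,j_s)=\sum_e4^e .
$$
The first condition says that $g_s=s$ for all $s$. The second then says that the assignment solves the system.

*Case 2: $\nu\ge2^k$.* Let the $i$th variable of equation $e$ lie in block $g_i(e)$, for $i=1,2,3$. The *pattern* of the equation is the triple $l=(l_1,l_2,l_3)\in[k]^3$ of the positions of these variables within their blocks.

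Number the $n_l$ equations of pattern $l$ from zero. Under block assignments $j_0,\dots,j_{R-1}$, they all hold if and only if
$$
\sum_e4^e\sum_{i=1}^3j_{g_i(e)}[l_i]=\sum_e4^e, \tag{10}
$$
where $e$ ranges over that pattern. Both sides lie in $[0,4^{n_l})$.

Assign the first $k^3$ primes to the patterns. Let $M_l>1$ be the least power of the prime of $l$ with $M_l\ge4^{n_l}$. Then (10) is equivalent to the same relation modulo $M_l$. The product $M=\prod_lM_l$ satisfies
$$
\log M\le2\nu+O(k^3\log(2k))=O(\nu),
$$
because $\nu\ge2^k$.

By the Chinese remainder theorem, choose $a_g^i$, $b_j^i$ and $T$ in $[0,M)$ such that, modulo every $M_l$,
$$
a_g^i\equiv\sum_{e:\ g_i(e)=g}4^e,\qquad b_j^i\equiv j[l_i],\qquad T\equiv\sum_e4^e,
$$
where the sums are over the equations of pattern $l$. The assignment solves the system if and only if
$$
\sum_{g}\sum_{i=1}^3a_g^i\,b_{j_g}^i\equiv T\pmod M .
$$
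The left side lies in $[0,3RM^2)$. So the congruence holds if and only if the left side equals $T+My$ for some integer $y$, and then $0\le y<3RM$. Such a $y$ can be written with $R'=\lceil\log(3RM)/k\rceil=O(\nu/k)$ digits in base $2^k$.

Now take
$$
\mathcal B=\{(b_j^1,b_j^2,b_j^3,j):0\le j<2^k\},
$$
$$
a_g=(a_g^1,a_g^2,a_g^3,0)\quad(0\le g<R),\qquad a_{R+h}=(0,0,0,-M2^{kh})\quad(0\le h<R').
$$
The first $R$ choices from $\mathcal B$ give the assignment, and the remaining $R'$ give the digits of $y$. Thus the target can be met if and only if the system is solvable, and $K=R+R'=O(\nu/k)$. ∎
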